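\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\title{Lower Bounds for Load Balancing with Top-$\ell$ Norms,\\ and Exact Thresholds for Ordered Norms with Few Breakpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\lift}{\mathsf{Lift}}
\newcommand{\mnms}{\textsf{Max-Norm Makespan}}
\newcommand{\fmnms}{\textsf{Fair Max-Norm Makespan}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\begin{document}
\maketitle

\begin{abstract}
In maximum-of-norm load balancing, jobs are assigned to unrelated machines, each machine pays a symmetric monotone norm of its job sizes, and the largest payment is minimized. For $\Top_\ell^{(q)}$, the $L_q$ norm of the $\ell$ largest entries, Deng gave a $(4^{1/q}+\epsilon)$-approximation, and work of Deng, Li and Rabani lowers the base from $4$ to $3$. We show that the base cannot reach the value $2$ of ordinary makespan unless $\mathsf P=\mathsf{NP}$. For every fixed $\ell\ge2$ and $q\ge1$, every constant factor below $(5/2-2/\ell)^{1/q}$ is NP-hard. This is tight for $\ell=2,3$; in fact, we find the exact threshold of every norm that depends only on the three largest entries. For larger $\ell$ the threshold remains open, but we show that the integrality gap of the configuration LP for $\Top_\ell$ tends to $3$.

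We also consider ordered norms that are non-negative combinations of $L_\infty$, $L_1$ and $k$ Top norms. For every fixed $k\ge0$, the approximation threshold of this family is exactly $k+2$. It stays the same for maxima of such norms, and under Deng's fairness constraints.
\end{abstract}

\section{Introduction}

Makespan minimization on unrelated machines charges each machine the sum of its job sizes. Lenstra, Shmoys and Tardos~\cite{LST} gave a $2$-approximation and showed that factors below $3/2$ are NP-hard. A recent preprint~\cite{Barriers} rules out polynomial-time factors $2-\epsilon$ under a complexity assumption. Deng~\cite{Deng} proposed replacing the sum by a symmetric monotone norm $f$, and treated two families. The first consists of the norms $\Top_\ell^{(q)}$, which take the $L_q$ norm of the $\ell$ largest entries; we write $\Top_\ell$ when $q=1$. For these the factor in~\cite{Deng} is $4^{1/q}+\epsilon$. The second consists of the \emph{maximum ordered norms} $f(v)=\max_{w\in\calW}w^Tv^\downarrow$, where $v^\downarrow$ is $v$ sorted in non-increasing order and $\calW$ is a finite set of non-increasing, non-negative weight vectors. For these the factor is $O(\log n)$, and a remark in~\cite{Deng} notes that the logarithmic loss becomes a constant when the weights change at only constantly many positions.

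We ask what the right constants are. Deng, Li and Rabani~\cite{DLR} improved the factor for $\Top_\ell$ to $3+\epsilon$. To our knowledge, the only known lower bounds for $\Top_\ell$ are those inherited from ordinary makespan, which cannot exceed $2$. For ordered norms, Ayyadevara, Bansal and Prabhu~\cite{ABP} proved super-constant hardness using weights that change at a growing number of positions. That result does not identify the constant for any fixed number of positions.

We use the two problems of~\cite{Deng}. Throughout, $\calJ$ is a set of $n$ jobs, $[M]$ is the set of machines, and vectors are padded with zeros as needed.

\begin{definition}(\mnms)
Job $j$ has size $p(i,j)\ge0$ on machine $i$. For an assignment $\sigma:\calJ\to[M]$, let $\vec p(i,\sigma)$ list the sizes of the jobs on machine $i$. The \emph{cost} of $\sigma$ is $\max_i f(\vec p(i,\sigma))$, and we seek an assignment of minimum cost.
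\end{definition}

\begin{definition}(\fmnms)
The input also contains numbers $e_i\ge0$. We seek an explicitly listed distribution over assignments with $\mathbb E[|\sigma^{-1}(i)|]\le e_i$ for all $i$, minimizing the largest cost in its support.
\end{definition}

\begin{remark*}
Setting every $e_i=n$ recovers the first problem. So our lower bounds, stated for the first problem, and our algorithms, stated for the second, apply to both. We write $p(i,j)=\infty$ to forbid a pair; a sufficiently large number has the same effect.
\end{remark*}

\subsection{Our Results}

We say that a problem has \emph{threshold} $\alpha$ if it has a polynomial-time $(\alpha+\epsilon)$-approximation for every fixed $\epsilon>0$, and every constant factor below $\alpha$ is NP-hard. Our first result shows that $\Top_5$ already has no $2$-approximation unless $\mathsf P=\mathsf{NP}$.

\begin{theorem}\label{thm:top}
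Fix $\ell\ge2$ and $q\ge1$. For $f=\Top_\ell^{(q)}$, it is NP-hard to approximate \mnms{} within any constant factor below $(5/2-2/\ell)^{1/q}$.
\end{theorem}

This follows from a statement about all norms of the $\ell$ largest entries. Let $\mathbf 1_t$ be the vector of $t$ ones.

\begin{theorem}\label{thm:rank}
Fix $\ell\ge2$ and a symmetric monotone norm $f$ that depends only on the $\ell$ largest entries. Let $b_t=1/f(\mathbf 1_t)$.
\begin{enumerate}
\item It is NP-hard to approximate \mnms{} within any constant factor below $f(b_1,b_2,b_\ell,\dots,b_\ell)$, where $b_\ell$ is repeated $\ell-2$ times.
\item For every $\epsilon>0$, \fmnms{} has a polynomial-time $(f(b_1,b_2,\dots,b_\ell)+\epsilon)$-approximation.
\end{enumerate}
For $\ell\le3$ the bounds agree. In particular, the thresholds of $\Top_2^{(q)}$ and $\Top_3^{(q)}$ are $(3/2)^{1/q}$ and $(11/6)^{1/q}$.
\end{theorem}

A \emph{breakpoint} of a weight vector $w\in\mathbb R^n_{\ge0}$ is an index $\ell$ with $2\le\ell<n$ and $w_\ell>w_{\ell+1}$. The ordered norms with at most $k$ breakpoints are the non-negative combinations of $L_\infty$, $L_1$ and $k$ Top norms. Each breakpoint adds exactly one to the threshold of this family.

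\begin{theorem}\label{thm:ordered}
Fix an integer $k\ge0$ and $\epsilon>0$.
\begin{enumerate}
\item There is a fixed ordered norm with at most $k$ breakpoints for which \mnms{} is NP-hard to approximate within $k+2-\epsilon$. This holds even if $p(i,j)\in\{p_j,\infty\}$ and the $p_j$ take $k+2$ values.
\item \fmnms{} has a polynomial-time $(k+2+\epsilon)$-approximation for maximum ordered norms whose weight vectors are listed in the input and have at most $k$ breakpoints each.
\end{enumerate}
\end{theorem}

The case $k=1$ of Item~2 also improves the factor of~\cite{Deng} for the fair problem with $\Top_\ell^{(q)}$ norms, from $4^{1/q}+\epsilon$ to $3^{1/q}+\epsilon$.

We do not determine the threshold of $\Top_\ell$ for $\ell\ge4$. For $\ell=4$ our bounds are $2$ and $25/12$, and for unbounded $\ell$ they are $5/2$ and $3$. The last theorem describes what moving either of the latter would require.

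\begin{theorem}\label{thm:between}
Let $f=\Top_\ell$.
\begin{enumerate}
\item The integrality gap of the configuration LP is at most $3$. It is at least $3-2/\sqrt\ell$ when $\ell\ge4$ is a square.
\item Suppose \mnms, with $\ell$ in the input, has a polynomial-time $\alpha$-approximation for a constant $\alpha\in[2,3)$. Then for every fixed $\epsilon>0$ there is a polynomial-time algorithm that, given $T$ and an instance with ordinary optimal makespan at most $T$, schedules a $1-\epsilon$ fraction of the jobs with makespan at most $(\alpha-1+\epsilon)T$.
\item Let $\ell\ge2$ and $\rho\ge3/2$. Distinguishing optimal cost at most $B$ from more than $(1+\rho-2/\ell)B$ reduces in polynomial time to distinguishing ordinary optimal makespan at most $B$ from more than $\rho B$.
\end{enumerate}
\end{theorem}

\begin{remark*}
By Item~2, a factor below $3$ would beat makespan $2T$ while rejecting an arbitrarily small fraction of the jobs. Davies, Guruswami and Ren~\cite{DGR} single out this regime as a challenge, and we do not know whether the hardness in~\cite{Barriers} extends to it. By Item~3, an NP-hard gap larger than $5/2-2/\ell$, for even one $\ell$, would give an NP-hard gap larger than $3/2$ for ordinary makespan.
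\end{remark*}

\subsection{Outline of Techniques and Contributions}

Scale the optimum to $1$. The factor $3$ for $\Top_\ell$ pays one unit for a machine's largest job, one for its other jobs of size above $1/\ell$, and one for its jobs of size at most $1/\ell$. A single machine can hold any number of the last kind at cost $1$, so placing them is a covering problem. We use hypergraphs for which it is hard to tell whether a few vertices meet every edge or almost all vertices are needed. In the second case almost every machine pays the third unit.

The main step is to make this loss add to the loss of a second hard instance \emph{on the same machine}. We place a copy of the second instance at each vertex of the hypergraph. Spare machines allow a few copies to be emptied, so that they can absorb all the small jobs. We create small jobs for every way of choosing one machine from each copy along an edge. If there is no small cover, this forces a copy in which every machine pays the third unit and almost all the original jobs are present. The same construction gives Theorem~\ref{thm:top}, the integrality gap, and the connection to rejections.

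For Theorem~\ref{thm:ordered} we take from~\cite{ABP} the idea of summing Top norms at widely separated scales, with a covering instance at each scale. Their analysis forces a small fraction of the scales onto one machine. The exact constant requires all of them, and we achieve this with hypergraphs that have many disjoint covers in the positive case. The hardness of that hypergraph problem is known~\cite{GL}. Our algorithms are short applications of Shmoys--Tardos rounding~\cite{ST} and of the threshold description of Top norms used in~\cite{CS,DLR}. They serve to show that the lower bounds are tight.

\subsection{Other Related Work}

Chakrabarty and Swamy~\cite{CS} obtained constant factors when a norm is applied to the vector of ordinary machine loads. With arbitrary symmetric monotone norms both within and across machines, the best possible factor is $\Theta(\log n)$~\cite{DLR}. When the outer norm is $L_\infty$, as here, \cite{ABP} gives a configuration LP gap of $\Omega(\sqrt{\log n})$, and $\Omega(\log^\delta n)$-hardness for some $\delta>0$ unless $\mathsf{NP}\subseteq\mathsf{ZTIME}(n^{O(\log\log n)})$. Verschae and Wiese~\cite{VW} showed that the configuration LP for ordinary makespan has gap $2$. Sandeep~\cite{Sandeep} used rainbow coloring of hypergraphs to prove hardness of vector bin covering.

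\section{Preliminaries}

\paragraph{The exponent $q$.}
The $\Top_\ell$ cost of an assignment under sizes $p(i,j)^q$ is the $q$-th power of its $\Top_\ell^{(q)}$ cost under sizes $p(i,j)$. So a factor $\alpha$ for $\Top_\ell$ corresponds to a factor $\alpha^{1/q}$ for $\Top_\ell^{(q)}$, in both directions. Changing all sizes by factors $1\pm\epsilon$ changes every cost by such a factor. We may therefore round irrational sizes and constants to rationals, and we do so without further comment.

\paragraph{The basic LP.}
Except in Section~\ref{sec:ordered-hard}, we scale $f$ so that $f(\mathbf 1_1)=1$. For a budget $B$, let
\[
\calP(B)=\Big\{x\in\mathbb R_{\ge0}^{[M]\times\calJ}\;\Big|\;\sum_i x_{ij}=1\ \ \forall j,\quad \sum_j x_{ij}\le e_i\ \ \forall i,\quad x_{ij}=0\text{ if }p(i,j)>B\Big\}.
\]
Each algorithm adds linear inequalities that are \emph{valid}, meaning that they hold for every assignment of cost at most $B$. When $B\ge\opt$, the marginals of an optimal distribution then satisfy the LP. If $R$ is the largest size used by that distribution, then $R\le\opt\le nR$. So by trying all $B=(1+\epsilon)^tp(i,j)$ with $0\le t\le\lceil\log_{1+\epsilon}n\rceil$, we find a feasible LP with $B\le(1+\epsilon)\opt$.

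For each machine $i$, sort the jobs by non-increasing $p(i,j)$, and call an initial segment an \emph{$i$-prefix}.

\begin{lemma}[\cite{ST}]\label{lem:round}
Given $x\in\calP(B)$, one can compute in polynomial time a distribution with $\Pr[\sigma(j)=i]=x_{ij}$ such that the following hold for every $\sigma$ in its support and every machine $i$.
\begin{enumerate}
\item Machine $i$ receives at most $\lceil\sum_{j\in P}x_{ij}\rceil$ jobs from each $i$-prefix $P$.
\item If $v=\vec p(i,\sigma)^\downarrow$ and $h$ is non-decreasing with $h(0)=0$, then $\sum_{t\ge2}h(v_t)\le\sum_jx_{ij}h(p(i,j))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Pour the amounts $x_{ij}$, in sorted order, into consecutive unit slots of machine $i$. This gives a fractional bipartite matching that saturates the jobs. Write it as a convex combination of integral matchings. A prefix $P$ touches only the first $\lceil\sum_{j\in P}x_{ij}\rceil$ slots, which gives Item~1.

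For $y\ge0$, the set $P_y=\{j:h(p(i,j))>y\}$ is an $i$-prefix. By Item~1, machine $i$ receives at most $\sum_{j\in P_y}x_{ij}$ jobs of $P_y$ besides its largest job. Integrating over $y$ gives Item~2.
\end{proof}

The distribution preserves marginals, so it meets the fairness constraints exactly.

\paragraph{Two gap problems.}
Let $D\ge2$ be an integer, and let $H=(V,\calE)$ be a hypergraph with non-empty edges and $|V|$ divisible by $D$. Call $H$ \emph{$D$-rainbow} if $V$ splits into $D$ classes of equal size that each meet every edge. Call $H$ \emph{$D$-dense} if every set of more than $|V|/D$ vertices contains an edge.

\begin{lemma}\label{lem:core}
For every $D\ge2$ there are an integer $\Delta$ and a polynomial-time map from 3-CNF formulas $\varphi$ to hypergraphs $H_\varphi$ as above, with edge sizes and vertex degrees at most $\Delta$, such that $H_\varphi$ is $D$-rainbow if $\varphi$ is satisfiable and $D$-dense otherwise.
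\end{lemma}

Guruswami and Lee~\cite{GL} prove this kind of gap with much smaller edges. We allow any constant edge size but want bounded degrees and equal classes, so Appendix~\ref{app:core} gives a short direct proof.

\begin{lemma}[Petrank~\cite{Petrank}]\label{lem:3dm}
There are constants $\gamma,\kappa>0$ and a polynomial-time map from 3-CNF formulas $\varphi$ to sets of triples $\mathcal T\subseteq X\times Y\times Z$ with the following properties. We have $|X|=|Y|=|Z|=\nu$, every element lies in a triple, and $|\mathcal T|\le\kappa\nu$. If $\varphi$ is satisfiable, there are $\nu$ disjoint triples. Otherwise, every family of disjoint triples has size less than $(1-\gamma)\nu$.
\end{lemma}

\section{Top$_\ell^{(q)}$ Norms}

In this section $f$ depends only on the $\ell$ largest entries. After our scaling, $1=b_1\ge b_2\ge\dots\ge b_\ell$.

\subsection{Lifting an Instance}

Let $I$ be an instance with jobs $\calJ$, machines $[M]$ and sizes $p$. Let $H=(V,\calE)$ be a hypergraph with $|V|$ divisible by $D$. The instance $\lift(I,H)$ has three parts, and all sizes not listed are $\infty$.
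\begin{itemize}
\item \emph{Copies.} Each $v\in V$ has machines $(v,i)$ for $i\in[M]$ and jobs $(v,j)$ for $j\in\calJ$. Job $(v,j)$ has size $p(i,j)$ on machine $(v,i)$.
\item \emph{Spare machines.} Each $j\in\calJ$ has $|V|/D$ spare machines. On these, each job $(v,j)$ has size $1$.
\item \emph{Fillers.} For each edge $S\in\calE$ and each map $\phi:S\to[M]$ there are $\ell|S|$ filler jobs. They have size $b_\ell$ on the machines $(v,\phi(v))$ with $v\in S$.
\end{itemize}
If edges have constant size, the construction takes time polynomial in $|I|$, $|H|$ and $\ell$. Given an assignment, call a copy \emph{saturated} if each of its machines holds at least $\ell$ fillers. Call a job $(v,j)$ \emph{missing} if it is on a spare machine.

\begin{lemma}\label{lem:lift}
The lifted instance has the following properties.
\begin{enumerate}
\item If $I$ has an assignment of cost at most $1$ and $H$ is $D$-rainbow, then $\lift(I,H)$ has an assignment of cost at most $1$.
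\item Let $H$ be $D$-dense, and consider a finite-cost assignment of $\lift(I,H)$ with at most $c$ jobs on each spare machine. Then some saturated copy has at most $2c|\calJ|/D$ missing jobs.
\end{enumerate}
\end{lemma}
\begin{proof}
For Item~1, let $C$ be one of the $D$ classes. Use the given assignment of $I$ in each copy outside $C$. Put the jobs $(v,j)$ with $v\in C$ on distinct spare machines, which is possible because $|C|=|V|/D$. Put the fillers of $(S,\phi)$ on $(v,\phi(v))$ for some $v\in S\cap C$. The machines of the copies in $C$ hold only fillers, so each costs at most $b_\ell f(\mathbf 1_\ell)=1$.

For Item~2, suppose that all copies along an edge $S$ are unsaturated. For each $v\in S$, choose $\phi(v)$ so that $(v,\phi(v))$ holds fewer than $\ell$ fillers. These $|S|$ machines must hold all $\ell|S|$ fillers of $(S,\phi)$, a contradiction. So the unsaturated copies contain no edge, and at least $|V|-|V|/D\ge|V|/2$ copies are saturated. In total at most $c|\calJ||V|/D$ jobs are missing. Averaging over the saturated copies finishes the proof.
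\end{proof}

\subsection{Hardness of Approximation}

We lift the matching instance of Lenstra, Shmoys and Tardos~\cite{LST}. Given $\mathcal T$ from Lemma~\ref{lem:3dm}, the instance $I_{\mathcal T}$ has one machine per triple. Each element of $Y\cup Z$ gives an \emph{element job}, of size $b_2$ on the triples containing it. Each $x\in X$ that lies in $t_x$ triples gives $t_x-1$ \emph{dummy jobs}, of size $1$ on those triples. All other sizes are $\infty$. There are $\nu+|\mathcal T|\le(\kappa+1)\nu$ jobs.

\begin{claim}\label{claim:matching}
Suppose all but $m$ jobs of $I_{\mathcal T}$ are assigned to allowed machines, and no dummy job shares its machine with another job. Then $\mathcal T$ contains at least $\nu-2m$ disjoint triples.
\end{claim}
\begin{proof}
Say $m_1$ dummy jobs and $m_2$ element jobs are unassigned. Exactly $\nu+m_1$ machines have no dummy job. They hold $2\nu-m_2$ element jobs, at most two each, so at least $\nu-m_1-m_2$ of them hold two. The corresponding triples are disjoint in $Y$ and in $Z$.

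For each $x\in X$, the number of triples containing $x$ that have no dummy job is one more than the number of unassigned dummy jobs of $x$. So deleting at most $m_1$ triples makes the family disjoint in $X$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}, Item 1]
Let $\beta=f(1,b_2,b_\ell,\dots,b_\ell)$, and fix an integer $D\ge\max\{2,4\ell(\kappa+1)/\gamma\}$. From one formula $\varphi$, construct both $\mathcal T$ and $H_\varphi$, and output $\lift(I_{\mathcal T},H_\varphi)$.

Suppose $\varphi$ is satisfiable. Give each of $\nu$ disjoint triples its two element jobs, and give every other triple one dummy job. This assignment of $I_{\mathcal T}$ has cost $1$, since $f(b_2,b_2)=f(\mathbf 1_1)=1$. By Lemma~\ref{lem:lift}, the lifted instance has optimum at most $1$.

Suppose $\varphi$ is unsatisfiable and some assignment has cost less than $\beta$. Since $f(\mathbf 1_\ell)\ge\beta$, each spare machine holds fewer than $\ell$ jobs. By Lemma~\ref{lem:lift}, some saturated copy has at most $2\ell(\kappa+1)\nu/D\le\gamma\nu/2$ missing jobs. In this copy, no dummy job shares its machine with another dummy or element job: together with $\ell-2$ fillers, the two jobs would cost at least $\beta$. Claim~\ref{claim:matching} now gives at least $(1-\gamma)\nu$ disjoint triples, contradicting Lemma~\ref{lem:3dm}. Hence the optimum is at least $\beta$.
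\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:top}]
For $\Top_\ell$ we have $b_t=1/t$, so $\beta=1+\frac12+\frac{\ell-2}{\ell}=\frac52-\frac2\ell$. Taking $q$-th roots of the sizes gives the result for $\Top_\ell^{(q)}$.
\end{proof}

\subsection{Fair Max-Norm Makespan}

\begin{proof}[Proof of Theorem~\ref{thm:rank}, Item 2]
A machine with $t$ jobs larger than $Bb_t$ costs more than $B$. So the inequalities
\[
\sum_{j:\,p(i,j)>Bb_t}x_{ij}\le t-1\qquad\forall i\in[M],\ t\in[\ell]
\]
are valid, and we add them to $\calP(B)$. Each concerns an $i$-prefix and has an integral right-hand side. By Lemma~\ref{lem:round}, every assignment in the rounded distribution satisfies them too. Thus the $t$-th largest job on any machine has size at most $Bb_t$, and the cost is at most $B\cdot f(b_1,\dots,b_\ell)$.
\end{proof}

\section{Maximum Ordered Norms}

\subsection{Hardness of Approximation}\label{sec:ordered-hard}

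Fix an integer $D\ge k+2$, and take $\Delta$ and $H_\varphi=(V,\calE)$ from Lemma~\ref{lem:core}. For $s=0,\dots,k+1$, put
\[
z_s=D^{-s},\qquad \ell_s=(\Delta^2D^2)^s,\qquad\text{so that}\qquad \ell_sz_s=(\Delta^2D)^s.
\]
The norm is $f=f_0+\dots+f_{k+1}$, where
\[
f_s(v)=\frac{\Top_{\ell_s}(v)}{\ell_sz_s}\quad(0\le s\le k),\qquad f_{k+1}(v)=\frac{\|v\|_1}{\ell_{k+1}z_{k+1}}.
\]
It depends only on $k$ and $D$. Since $\ell_0=1$, its only possible breakpoints are $\ell_1,\dots,\ell_k$.

The machines are the vertices of $H_\varphi$. A job of \emph{type $s$} has size $z_s$ wherever it is allowed. For each $s\le k$ and each edge $S$, there are $\Delta\ell_s$ jobs of type $s$, allowed exactly on the machines in $S$. There are also $(1-\frac{k+1}D)|V|\ell_{k+1}$ jobs of type $k+1$, allowed everywhere.

\begin{claim}\label{claim:yes}
If $H_\varphi$ is $D$-rainbow, then $\opt\le1+(k+1)/D$.
\end{claim}
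\begin{proof}
Let the classes be $C_0,\dots,C_{D-1}$. For $s\le k$, send the type-$s$ jobs of each edge $S$ to a machine in $S\cap C_s$. Give exactly $\ell_{k+1}$ jobs of type $k+1$ to each machine in the remaining classes.

Each machine now holds jobs of a single type $s$, and at most $\Delta^2\ell_s$ of them. On such a machine $f_s\le1$. For $t<s$ we have $f_t\le z_s/z_t\le1/D$. For $t>s$ we have $f_t\le\Delta^2\ell_sz_s/(\ell_tz_t)\le1/D$. Summing the $k+2$ terms gives the claim.
\end{proof}

\begin{claim}\label{claim:no}
If $H_\varphi$ is $D$-dense, then $\opt\ge k+2-(k+1)(k+3)/D$.
\end{claim}
\begin{proof}
Take an optimal assignment. We may assume $\opt\le k+2$. Fix $s\le k$. Every edge has $\Delta\ell_s$ jobs of type $s$ and at most $\Delta$ machines. So the set of machines with fewer than $\ell_s$ jobs of type $s$ contains no edge, and it has size at most $|V|/D$.

It follows that all but at most $(k+1)|V|/D$ machines have $f_s\ge1$ for every $s\le k$. Such machines exist because $D\ge k+2$, so $\opt\ge k+1$. Each of them holds at most $(\opt-k-1)\ell_{k+1}$ jobs of type $k+1$. Each other machine holds at most $(k+2)\ell_{k+1}$ such jobs. Counting the jobs of type $k+1$ and dividing by $|V|\ell_{k+1}$ gives
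\[
1-\frac{k+1}D\le(\opt-k-1)+\frac{(k+1)(k+2)}D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordered}, Item 1]
For fixed $k$ and $D$ the instance has polynomial size. The ratio of the bounds in Claims~\ref{claim:no} and~\ref{claim:yes} exceeds $k+2-\epsilon$ once $D$ is large enough.
\end{proof}

\begin{remark*}
The same instances determine the threshold for general symmetric monotone norms, given by a value oracle, when there are $s\ge2$ distinct finite sizes. Taking $k=s-2$ shows that factors below $s$ are NP-hard. For the upper bound, let $N_z$ be the largest $t\le n$ with $zf(\mathbf 1_t)\le B$. For each size $z$, the prefix inequalities $\sum_{j:\,p(i,j)\ge z}x_{ij}\le N_z$ are valid, and Lemma~\ref{lem:round} preserves them. The jobs of one size on a machine then have norm at most $B$, so the cost is at most $sB$. Hence the threshold is $s$.
\end{remark*}

\subsection{Fair Max-Norm Makespan}\label{sec:ordered-alg}

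Discard any zero vectors from $\calW$. After our scaling, $w_1\le1$ for all $w\in\calW$. We may assume $n\ge2$. Fix $w\in\calW$ with breakpoint set $K$. Put $c_\ell=w_\ell-w_{\ell+1}$, where $w_{n+1}=0$, so that
\begin{equation}\label{eq:conic}
w^Tv^\downarrow=c_1v^\downarrow_1+\sum_{\ell\in K}c_\ell\,\Top_\ell(v)+c_n\|v\|_1.
\end{equation}
Writing $a^+=\max\{a,0\}$, define
\[
T_\ell=\frac B{w_1+\dots+w_\ell},\qquad h_w(z)=c_nz+\sum_{\ell\in K}c_\ell(z-T_\ell)^+.
\]
We add to $\calP(B)$ the inequalities
\begin{equation}\label{eq:lp}
\sum_jx_{ij}\,h_w(p(i,j))\le B\qquad\forall i\in[M],\ w\in\calW.
\end{equation}

\begin{claim}\label{claim:valid}
If $v\ge0$ and $f(v)\le B$, then $\sum_th_w(v_t)\le B$ for all $w\in\calW$. In particular, \eqref{eq:lp} is valid.
\end{claim}
\begin{proof}
We have $(w_1+\dots+w_\ell)v^\downarrow_\ell\le B$, so fewer than $\ell$ entries of $v$ exceed $T_\ell$. Hence $\sum_t(v_t-T_\ell)^+\le\Top_\ell(v)$. Now apply~\eqref{eq:conic}.
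\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordered}, Item 2]
Round a feasible $x$ with Lemma~\ref{lem:round}. Fix $\sigma$ in the support, a machine $i$ and $w\in\calW$, and let $v=\vec p(i,\sigma)^\downarrow$. For $\ell\in K$ we have
\[
\Top_\ell(v)\le\ell T_\ell+\sum_t(v_t-T_\ell)^+\qquad\text{and}\qquad c_\ell\,\ell T_\ell\le w_\ell\,\ell T_\ell\le B.
\]
Substituting into~\eqref{eq:conic} gives
\[
w^Tv\le kB+\big(c_1v_1+h_w(v_1)\big)+\sum_{t\ge2}h_w(v_t).
\]
The middle term is at most $w_1v_1\le B$. The last is at most $B$ by Lemma~\ref{lem:round} and~\eqref{eq:lp}. So $\sigma$ has cost at most $(k+2)B$.
\end{proof}

\section{Between $5/2$ and $3$ for Top$_\ell$ Norms}

In this section $f=\Top_\ell$, so fillers have size $1/\ell$. The \emph{configuration LP} with budget $B$ asks each machine for a distribution over job sets that cost at most $B$ on it, such that every job is covered with total probability at least $1$. Its integrality gap is the supremum of $\opt/B$ over all instances and feasible budgets $B>0$.

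\begin{proof}[Proof of Theorem~\ref{thm:between}, Item 1]
Take the marginals of a feasible solution and decrease them until each job is covered exactly once. They lie in $\calP(B)$ with $e_i=n$, and they satisfy~\eqref{eq:lp} by Claim~\ref{claim:valid}. Since $\Top_\ell$ has at most one breakpoint, Section~\ref{sec:ordered-alg} gives $\opt\le3B$.

For the lower bound, let $\ell=r^2$ with $r\ge2$. We lift the following instance $I$, which follows~\cite{VW}. For each $i\in[r]$ there are two machines $i$ and $i'$, and $r$ jobs that have size $1/r$ on $i$ and size $1$ on $i'$. One extra job has size $1$ on each unprimed machine. All other sizes are $\infty$.

The configuration LP of $I$ is feasible with budget $1$. Machine $i$ takes the extra job with probability $1/r$ and its own $r$ jobs otherwise, while machine $i'$ takes one of those $r$ jobs uniformly at random. On the other hand, in every assignment of $I$, either some primed machine has two jobs, or the extra job shares its machine with at least $r-1$ jobs. In both cases some machine holds a set of at most $r$ jobs with total size at least $2-1/r$.

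Let $D=4(r^2+1)+1$, and let $H$ consist of all $D$-element subsets of a set of $D^2$ vertices. It is $D$-dense. The configuration LP of $\lift(I,H)$ has the following solution with budget $1$. Each machine of each copy takes all the fillers allowed on it with probability $1/D$, and otherwise follows the solution for $I$. Each spare machine of $j$ takes $(v,j)$ for a uniformly random $v$. Every filler is allowed on $D$ machines, so it is covered. Every job $(v,j)$ is covered to the extent $1-1/D$ by its copy and $1/D$ by the spare machines.

Now consider an assignment of cost less than $3$. It puts at most two jobs on each spare machine. Since $4(r^2+1)/D<1$, Lemma~\ref{lem:lift} gives a saturated copy with no missing job. Some machine in this copy costs at least $2-1/r+(\ell-r)/\ell=3-2/r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:between}, Item 2]
Let $I$ be the given instance, with $n$ jobs, scaled so that $T=1$. Assume $\epsilon<1$, and set $\ell=\max\{3,\lceil n/\epsilon\rceil\}$ and $D=\lceil4/\epsilon\rceil$. Call a partial assignment of $I$ \emph{good} if it omits at most $\epsilon n$ jobs and has makespan at most $\alpha-1+\epsilon$.

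We describe a polynomial-time procedure that, given any 3-CNF formula $\varphi$, either finds a good partial assignment of $I$ or correctly decides whether $\varphi$ is satisfiable. Run the $\alpha$-approximation on $\lift(I,H_\varphi)$, and let $\sigma$ be its output.
\begin{itemize}
\item If $\sigma$ costs more than $\alpha$, report that $\varphi$ is unsatisfiable.
\item Otherwise, if $\sigma$ induces a good partial assignment in some copy, return it.
\item Otherwise, report that $\varphi$ is satisfiable.
\end{itemize}
The first report is correct by Item~1 of Lemma~\ref{lem:lift}. To check the last, suppose $\varphi$ is unsatisfiable and $\sigma$ costs at most $\alpha<3$. Each spare machine holds at most two jobs, so some saturated copy has at most $4n/D\le\epsilon n$ missing jobs. Consider a machine of this copy whose non-filler jobs have total size $L$. There are at most $n$ of these jobs, so $\alpha\ge L+(\ell-n)/\ell\ge L+1-\epsilon$. Thus the copy is good, and the procedure stops at its second step.

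Finally, run the standard polynomial-time search with a SAT oracle for an assignment of $I$ of makespan at most $1$, and answer its queries with this procedure. If some call returns a good partial assignment, we output it. Otherwise all answers are correct, and the search finds a complete assignment of makespan at most $1\le\alpha-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:between}, Item 3]
Replace every size that is at most $B/\ell$ by $0$, and every size above $B$ by $\infty$. An assignment of cost at most $B$ has fewer than $\ell$ jobs larger than $B/\ell$ on each machine. So its ordinary makespan in the new instance is at most $B$.

Conversely, take an assignment of makespan at most $\rho B$ in the new instance. A machine with at least two jobs larger than $B/\ell$ has original cost at most $\rho B+(\ell-2)B/\ell=(1+\rho-2/\ell)B$. Any other machine has original cost at most $(2-1/\ell)B$, which is no larger because $\rho\ge1+1/\ell$.
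\end{proof}

\begin{thebibliography}{99}
\bibitem{Barriers} Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan. arXiv:2612.30711, 2026.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
\bibitem{ABP} N. Ayyadevara, N. Bansal and M. Prabhu. On minimizing generalized makespan on unrelated machines. \emph{APPROX}, 2023. arXiv:2307.13937.
\bibitem{CS} D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. \emph{STOC}, 2019.
\bibitem{DGR} S. Davies, V. Guruswami and X. Ren. Scheduling problems with constrained rejections. arXiv:2511.00184, 2025.
\bibitem{Deng} S. Deng. Generalized load balancing and clustering problems with norm minimization. arXiv:2011.00817, 2020.
\bibitem{DLR} S. Deng, J. Li and Y. Rabani. Generalized unrelated machine scheduling problem. \emph{SODA}, 2023. arXiv:2202.06292.
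\bibitem{DGKR} I. Dinur, V. Guruswami, S. Khot and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. \emph{SIAM J. Comput.} 34, 2005.
\bibitem{Feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 1998.
\bibitem{GL} V. Guruswami and E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. \emph{Combinatorica} 38, 2018.
\bibitem{LST} J. K. Lenstra, D. B. Shmoys and \'E. Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Math. Program.} 46, 1990.
\bibitem{Petrank} E. Petrank. The hardness of approximation: gap location. \emph{Comput. Complexity} 4, 1994.
\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.
\bibitem{Sandeep} S. Sandeep. Almost optimal inapproximability of multidimensional packing problems. \emph{FOCS}, 2021. arXiv:2101.02854.
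\bibitem{ST} D. B. Shmoys and \'E. Tardos. An approximation algorithm for the generalized assignment problem. \emph{Math. Program.} 62, 1993.
\bibitem{VW} J. Verschae and A. Wiese. On the configuration-LP for scheduling on unrelated machines. \emph{J. Sched.} 17, 2014.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:core}}\label{app:core}

The proof follows the usual long-code approach to hypergraph vertex cover; see, for example,~\cite{DGKR}. A \emph{Label Cover} instance consists of a bipartite graph with sides $U$ and $U'$, label sets $\Sigma$ and $\Sigma'$, and a map $\pi_{uy}:\Sigma\to\Sigma'$ for each adjacent pair $u\in U$, $y\in U'$. A labeling $\lambda$ satisfies the constraint $uy$ if $\pi_{uy}(\lambda(u))=\lambda(y)$.

We use the following standard result~\cite{ALMSS,Raz,Feige}. For each $\eta>0$, a 3-CNF formula $\varphi$ can be turned in polynomial time into a Label Cover instance in which all vertices of $U$ have the same positive degree, and the label sets and all degrees are bounded in terms of $\eta$. If $\varphi$ is satisfiable, some labeling satisfies every constraint. Otherwise, no labeling satisfies more than an $\eta$ fraction of them. Put $t=D\ln(2D)$ and fix $\eta<1/(2Dt^2)$.

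\paragraph{Construction.}
Let $V=U\times[D]^\Sigma$. For a non-empty set $F\subseteq[D]^\Sigma$, define the list
\[
L(F)=\big\{a\in\Sigma:\{x_a:x\in F\}\ne[D]\big\}.
\]
Each coordinate in $L(F)$ misses a value, so
\begin{equation}\label{eq:list}
|F|/D^{|\Sigma|}\le(1-1/D)^{|L(F)|}\le\exp(-|L(F)|/D).
\end{equation}
Consider any $y\in U'$, any neighbors $u,u'$ of $y$ (possibly equal), and any non-empty $F,F'\subseteq[D]^\Sigma$. If
\[
\pi_{uy}(L(F))\cap\pi_{u'y}(L(F'))=\emptyset,
\]
add the edge $(\{u\}\times F)\cup(\{u'\}\times F')$. Edge sizes and vertex degrees are bounded by a constant $\Delta$ that depends only on $D$. Also, $D$ divides $|V|$.

\paragraph{Satisfiable formulas.}
Let $\lambda$ satisfy every constraint, and give the vertex $(u,x)$ the color $x_{\lambda(u)}$. The $D$ color classes have equal size. For an edge as above, $\lambda(u)$ and $\lambda(u')$ both project to $\lambda(y)$. So $\lambda(u)\notin L(F)$ or $\lambda(u')\notin L(F')$. In either case the edge contains all $D$ colors. Thus $H_\varphi$ is $D$-rainbow.

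\paragraph{Unsatisfiable formulas.}
Suppose a set $A\subseteq V$ with $|A|>|V|/D$ contains no edge. Let $F_u=\{x:(u,x)\in A\}$, and call $u$ \emph{rich} if $|F_u|\ge D^{|\Sigma|}/(2D)$. At least a $1/(2D)$ fraction of $U$ is rich. By~\eqref{eq:list}, $|L(F_u)|\le t$ for every rich $u$. Since $A$ contains no edge, any two rich neighbors $u,u'$ of a vertex $y$ satisfy
\[
\pi_{uy}(L(F_u))\cap\pi_{u'y}(L(F_{u'}))\ne\emptyset.
\]
Taking $u=u'$ shows that these lists are non-empty.

Label each rich $u$ with a uniformly random element of $L(F_u)$. For each $y$ with a rich neighbor, fix one such neighbor $u'$, and label $y$ with $\pi_{u'y}(a)$ for a uniformly random $a\in L(F_{u'})$. Make all these choices independently, and label the other vertices arbitrarily. Each constraint at a rich vertex is satisfied with probability at least $1/t^2$. All vertices of $U$ have the same degree, so the expected fraction of satisfied constraints is at least $1/(2Dt^2)>\eta$. This is a contradiction, so $H_\varphi$ is $D$-dense.\qed

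\end{document}
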